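# Contour Hamiltonian Monte Carlo: Near-Optimal Paths through Tree Space for Infinite-Sites Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Hamiltonian Monte Carlo (HMC) is attractive for phylogenetics because one trajectory can combine many changes of topology. We introduce Contour HMC, which draws the current tree in the plane and then moves deterministically in a convex cone containing exponentially many topologies. We analyze its exact dynamics for infinite-sites posteriors, under a uniform prior on topologies with i.i.d. exponential branch lengths, and measure cost by the expected number of nearest neighbor interchanges per relaxation time. For $N$ sequences, all within $D$ mutations of one of them, the cost is $O((D+1)N\log^{9/2}N)$. If the data leave $u\ge1$ edges unresolved and the largest polytomy has degree $k$, a blockwise version costs $O(u\log^{9/2}k)$, whereas Probabilistic Path HMC costs $\Omega(u\sqrt k)$ and every reversible sampler that moves by interchanges costs at least $2u/3$. For the prior itself, the cost thus falls from $\Omega(N^{3/2})$ to within a polylogarithmic factor of the optimum.

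## 1. Introduction

Hamiltonian Monte Carlo owes its success in Euclidean space to momentum, which makes successive small moves reinforce one another (Neal, 2011). Obtaining the same benefit on spaces of trees is a recognized challenge (Betancourt, 2017). Phylogenetic tree space consists of one orthant for each topology, glued three at a time along facets (Billera et al., 2001). Passing through a facet performs a nearest neighbor interchange (NNI).

Dinh et al. (2017) extended HMC to this space with Probabilistic Path HMC (PPHMC), which picks one of the three orthants at random whenever it reaches a facet. They proved ergodicity and observed that long trajectories with many NNIs can be accepted. Their motivation was that such trajectories should explore trees faster than a random walk does. Momentum has since been used in zig-zag samplers for genealogies (Koskela, 2022) and on general discrete spaces (Barboni et al., 2026). However, we know of no proof that a Hamiltonian sampler on tree space improves the dependence on the number of leaves $N$.

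There is room for improvement even when the posterior is flat over topologies, as it is on each polytomy in the model below. The chain that prunes and regrafts a random leaf (Aldous, 2000) mixes in order $N^2$ steps (Féray and Teyssier, 2026). The planar analog of the NNI walk needs $\Omega(N^{3/2})$ steps (Molloy et al., 1999). Yet a tree has only $N-3$ internal edges to replace.

In this paper, we construct a Hamiltonian sampler that closes this gap up to logarithmic factors. Trees that can be drawn with a given leaf order form a convex cone in the coordinates of their contour. Inside the cone a facet joins only two topologies, so no random choice is needed there. We show that infinite-sites posteriors are log-concave on each cone, across all of its topologies. We then prove that redrawing the tree between trajectories gives a chain on leaf orders with spectral gap $\Omega(\log^{-2}N)$, and we count the NNIs along a trajectory. Together these facts give the upper bounds in the abstract (Theorems 3.2 and 3.3). The lower bounds are in Section 4.

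Several ingredients have precedents. The contour coding of trees with exponential edge lengths is classical (Le Gall, 1989; Neveu and Pitman, 1989). Random planar drawings were used for random-walk proposals by Mau et al. (1999) and Larget and Simon (1999). Our estimate within a cone adapts the hypocoercivity method of Cao et al. (2023), Lu and Wang (2022), and Eberle and Lörler (2024). Our treatment of leaf orders uses a variance form of the collision argument of Morris (2009).

The rates concern exact trajectories and $L^2$ relaxation. The posteriors for which we obtain explicit rates factor over polytomies and can also be sampled directly, so they play the role that product targets play in Euclidean HMC theory. The basic algorithm does not use this factorization.

## 2. Mathematical framework

Throughout, $c$ and $C$ denote positive universal constants, and $\mathrm{Cat}_j$ is the $j$th Catalan number.

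### 2.1. Posteriors on tree space

Consider binary trees $(\tau,q)$ with leaves $0,1,\dots,K$, where $N=K+1\ge4$. We root each tree at leaf $0$ and identify an edge with its *clade*, the set of leaves that it separates from $0$. Let $q_s$ be the length of clade $s$, with $q_s=0$ if $s$ is absent, and let $\ell=\sum_sq_s$. A posterior $\pi$ has density proportional to $e^{-U}$ with respect to Lebesgue measure on the orthants.

As in the experiments of Dinh et al. (2017), the prior has a uniform topology and i.i.d. $\mathrm{Exp}(\lambda)$ lengths. In the *infinite-sites model* (Kimura, 1969; Watterson, 1975), mutations fall on the tree at rate $\theta$, each at a new site. This is the usual low-divergence limit of models such as Jukes–Cantor. The data are the numbers $m_s$ of sites at which exactly the leaves in $s$ differ from leaf $0$, and the clades with $m_s>0$ are compatible. In units where $\lambda+\theta=1$,

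$$\pi(\tau,q)\propto e^{-\ell}\prod_{s:\,m_s>0}q_s^{m_s}.\tag{2.1}$$

When all $m_s$ vanish, this is the rescaled prior.

Let $\tau_0$ be the multifurcating tree formed by the observed clades and all pendant edges. Write $k_v$ for the degree of its internal vertex $v$, and set

$$u=\sum_v(k_v-3),\qquad k=\max_vk_v,\qquad D=\max_i\sum_{s\ni i}m_s.$$

Thus $D$ is the largest Hamming distance from sequence $0$. Under (2.1), each $v$ is independently resolved into a uniform binary tree $\tau_v$ on its $k_v$ branches. We call the $u$ new edges *unresolved*. Given the topology, the lengths are independent $\mathrm{Gamma}(m_s+1,1)$ variables.

For a $\pi$-reversible kernel $P$ with stationary chain $(X_i)$, put

$$\mathcal E(f)=\tfrac12\mathbb E\big(f(X_1)-f(X_0)\big)^2,\qquad \operatorname{gap}(P)=\inf_f\frac{\mathcal E(f)}{\operatorname{Var}_\pi f}.$$

If the sampler changes topology only by sequences of NNIs, define

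$$\operatorname{cost}(P)=\frac{\text{expected number of NNIs in one stationary iteration}}{\operatorname{gap}(P)}.$$

Every square-integrable observable has integrated autocorrelation time at most $2/\operatorname{gap}(P)$. The cost therefore controls the number of NNIs per effective sample. It cannot be lowered by changing the units of time or length.

### 2.2. Convex coordinates

A *drawing* of a tree orders the two children of each internal vertex. Each binary tree has $2^{K-1}$ drawings, and they give distinct left-to-right orders $\sigma$ of the leaves $1,\dots,K$.

Fix $\sigma$ and number the leaves by their positions. Let $h_i$ be the height of leaf $i$, meaning its distance from leaf $0$. Let $g_i$ be the height of the most recent common ancestor of leaves $i$ and $i+1$, with $g_0=g_K=0$. The *contour coordinates* are the rises and falls

$$a_i=h_i-g_{i-1},\qquad b_i=h_i-g_i.$$

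The vector $x=(a,b)$ belongs to the Euclidean space $V=\{\sum a_i=\sum b_i\}\subset\mathbb R^{2K}$, of dimension $2N-3$. On $V$, both $g_i=\sum_{j\le i}(a_j-b_j)$ and $h_i=g_{i-1}+a_i$ are linear. Define the convex cone

$$\mathcal C=\{x\in V:\ a_i,b_i>0\text{ for all }i,\ \ g_i>0\text{ for }1\le i<K\}.$$

For intervals of positions, define the concave functions

$$F_{[i,i]}=\min(a_i,b_i),\qquad F_{[i,j]}=\min_{i\le l<j}g_l-\max(g_{i-1},g_j)\quad(i<j).$$

**Lemma 2.1 (Contour coordinates).** *Giving each interval $I$ the length $\max(F_I(x),0)$ defines a continuous bijection $\Phi_\sigma$ from $\mathcal C$ onto the trees, possibly multifurcating, that have positive pendant lengths and can be drawn in the order $\sigma$. On each binary topology it is linear, with the same absolute Jacobian for all topologies and orders. Moreover, $\ell=\sum_ia_i$.*

Suppose that a tree has law $\pi$ and $\sigma$ comes from a uniform drawing of it. By the lemma, the conditional law of $x$ given $\sigma$ is

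$$\pi_\sigma(dx)\propto e^{-U(\Phi_\sigma(x))}\,dx\quad\text{on }\mathcal C.$$

Our quantitative results use the following condition.

**Assumption 2.1 (Convexity in every drawing).** *For each order $\sigma$ of positive probability, $U\circ\Phi_\sigma$ is the restriction to $\mathcal C$ of a convex function $W:V\to(-\infty,\infty]$. The set $O=\{W<\infty\}$ is an open polyhedron, and $W\to\infty$ at its boundary. Finitely many hyperplanes cut $O$ into cells, and $W$ is smooth on the closure in $O$ of each cell.*

Let $\ell_A$ denote the length of the subtree spanned by a set $A$ of leaves.

**Lemma 2.2.** *Assumption 2.1 holds for (2.1). It still holds if $U$ is increased by $\sum_Ac_A\ell_A$ with $c_A\ge0$, and by any smooth convex function of the root-to-leaf distances that is bounded below.*

The terms $\ell_A$ arise from invariant sites with missing characters. The last term can penalize departures from a molecular clock.

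### 2.3. Hamiltonian dynamics in the cone

We take a momentum $p\in V$ and solve

$$\dot x=p,\qquad\dot p=-\nabla W(x),\tag{2.2}$$

with specular reflection at the walls of $\mathcal C$. Walls correspond to pendant edges of length zero. Nothing is reflected when an internal edge vanishes. Three subtrees $A,B,C$ then meet in that order, and the trajectory continues from $(AB)C$ to $A(BC)$ or conversely.

We include the hyperplanes $\{g_i=g_j\}$ among those of Assumption 2.1.

**Lemma 2.3 (Flow and flux).** *Under Assumption 2.1, almost every trajectory exists for all time. It meets the walls and hyperplanes transversally, one at a time, and finitely often in bounded time. The flow preserves $\pi_\sigma\otimes\mathcal N(0,I)$ and is reversed by negating $p$. In stationarity, it leaves a topology $\tau$ through $q_e=0$ at rate*

$$\frac{|\nabla q_e|}{\sqrt{2\pi}}\ \lim_{\delta\downarrow0}\frac{\pi_\sigma(\text{topology }\tau,\ q_e<\delta)}{\delta}.\tag{2.3}$$

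All lemmas are proved in the Appendix.

## 3. Contour Hamiltonian Monte Carlo

The algorithm has one parameter, the mean duration $T$. Durations are exponential, as in Bou-Rabee and Sanz-Serna (2017).

> **Algorithm 1. One iteration of Contour HMC.**
>
> 1. Order the children of each internal vertex by a fair coin. Record the leaf order $\sigma$ and the contour $x$.
> 2. Draw $p\sim\mathcal N(0,I)$ on $V$ and an exponential time $t$ of mean $T$.
> 3. Follow (2.2) for time $t$.
> 4. Return the tree $\Phi_\sigma(x_t)$.

Steps 2 and 3 define a $\pi_\sigma$-reversible kernel $P_\sigma$. Given $\sigma$, the old and new trees are therefore exchangeable, so the full kernel $P$ is $\pi$-reversible.

This argument applies to any $\pi_\sigma$-reversible kernel and needs no convexity. In particular, reflective leapfrog steps with a Metropolis correction (Neal, 2011; Afshar and Domke, 2015) preserve a general posterior, such as the Jukes–Cantor posterior. They do so without locating any change of topology. The rates below are for Algorithm 1 as stated.

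### 3.1. Relaxation for convex potentials

An ideal algorithm would replace steps 2 and 3 by an independent draw from $\pi_\sigma$. Its spectral gap would be

$$\gamma=\inf_f\frac{\mathbb E\operatorname{Var}(f\mid\sigma)}{\operatorname{Var}_\pi f}.$$

Let $\Lambda=\max_\sigma\|\operatorname{Cov}(\pi_\sigma)\|_{\mathrm{op}}$, and let $\mathcal E_\sigma$ be the Dirichlet form of $P_\sigma$.

**Lemma 3.1 (Relaxation in one cone).** *Under Assumption 2.1, every $f\in L^2(\pi_\sigma)$ satisfies*

$$\mathcal E_\sigma(f)\le\operatorname{Var}_{\pi_\sigma}f\le\Big(3+\frac{C\Lambda\log N}{T^2}\Big)\mathcal E_\sigma(f).$$

**Theorem 3.1.** *Under Assumption 2.1, the kernel of Algorithm 1 is positive semidefinite and*

$$\frac{\gamma}{3+C\Lambda T^{-2}\log N}\le\operatorname{gap}(P)\le\gamma.$$

*Proof.* Conditioning on the order gives $\mathcal E(f)=\mathbb E\,\mathcal E_\sigma(f\circ\Phi_\sigma)$. Both bounds follow by averaging Lemma 3.1 over $\sigma$. We also obtain $\mathcal E(f)\le\operatorname{Var}_\pi f$, which is positive semidefiniteness. ∎

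Thus one trajectory of mean duration $\sqrt{\Lambda\log N}$ is as good, up to a constant factor in the gap, as exact resampling over all topologies in the cone.

### 3.2. The cost for infinite-sites posteriors

Three estimates are needed. The first says that fixing the leaf order during a trajectory loses little.

**Lemma 3.2 (Leaf orders).** *For every posterior (2.1), $\gamma\ge c/\log^2k$.*

The second says that contour coordinates are well conditioned when $D$ is small.

**Lemma 3.3 (Covariance).** *For every posterior (2.1), $\Lambda\le C(D+1)\log^2N$.*

An edge with $j$ descendant leaves changes length at speed $O(\sqrt j)$. The third estimate shows that fast edges are rare enough to keep the number of NNIs small.

**Lemma 3.4 (Topology changes).** *For every posterior (2.1), with the tree and its drawing in stationarity, the flow makes on average at most $CN\sqrt{D+1}\,\log N$ NNIs per unit time.*

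**Theorem 3.2 (Cost of Contour HMC).** *For every posterior (2.1), Algorithm 1 with $T=\sqrt{D+1}\,\log^{3/2}N$ satisfies*

$$\operatorname{gap}(P)\ge\frac c{\log^2N},\qquad\operatorname{cost}(P)\le C(D+1)N\log^{9/2}N.$$

*Proof.* By Lemma 3.3, $\Lambda T^{-2}\log N\le C$. Theorem 3.1 and Lemma 3.2 then give the bound on the gap. The duration is independent of the stationary flow. Hence Lemma 3.4 bounds the expected number of NNIs in an iteration by $C(D+1)N\log^{5/2}N$. Divide by the gap. ∎

### 3.3. A blockwise strategy

Algorithm 1 uses the same kinetic energy for every data set. Adapting it to $\tau_0$ removes the dependence on $D$.

For each vertex $v$ with $k_v\ge4$, regard $\tau_v$ with its internal lengths as a tree on $k_v$ leaves. Give it fresh auxiliary $\mathrm{Exp}(1)$ pendant lengths. Apply Algorithm 1 for the mutation-free target with $T=\log^{3/2}k_v$, and then discard the auxiliary lengths. Finally, redraw the lengths of the edges of $\tau_0$ from their Gamma laws. The potential of each block is linear, so its trajectories are explicit parabolas between reflections.

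**Theorem 3.3.** *For every posterior (2.1) with $u\ge1$, the blockwise sampler is reversible, has gap at least $c/\log^2k$, and has cost at most $Cu\log^{9/2}k$.*

*Proof.* The Dirichlet form of block $v$ is that of Algorithm 1, restricted to functions that ignore pendant lengths. By Theorems 3.1 and 3.2 with $D=0$, the block kernel is reversible and positive semidefinite, with gap at least $c/\log^2k_v$. The full kernel is the tensor product of these kernels and an exact resampling, so its gap is the smallest of theirs.

Block $v$ makes at most $Ck_v\log^{5/2}k_v$ NNIs on average, each an NNI of the whole tree. Since $k_v\le4(k_v-3)$, the total is at most $Cu\log^{5/2}k$. ∎

## 4. Comparison with other samplers

### 4.1. A bound for every sampler

**Proposition 4.1.** *For a posterior (2.1) with $u\ge1$, every reversible sampler that changes topology by NNIs and has positive gap has cost at least $2u/3$.*

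*Proof.* Let $f_s$ indicate the presence of a clade $s$ that is not in $\tau_0$. Each refinement of $\tau_0$ containing $s$ has two NNI neighbors across $s$. Either neighbor determines the original tree, because it has exactly one edge incompatible with $s$. Hence $\mathbb Ef_s\le1/3$. As $\sum_sf_s=u$, we obtain $\sum_s\operatorname{Var}f_s\ge2u/3$.

An NNI changes at most two of the indicators. So $\sum_s\mathcal E(f_s)$ is at most the expected number of NNIs in an iteration. Now sum the inequalities $\operatorname{gap}(P)\operatorname{Var}f_s\le\mathcal E(f_s)$. ∎

### 4.2. Probabilistic paths and random walks

By *exact PPHMC* we mean the continuous dynamics of Dinh et al. (2017), with unit mass on every branch and fresh momentum at each iteration. The duration may have any law of finite positive mean that is independent of the state and path. By the *NNI walk* we mean the Metropolis chain that proposes a uniformly chosen NNI, with any reversible updating of the lengths.

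**Proposition 4.2.** *For a posterior (2.1) with $u\ge1$, exact PPHMC and the NNI walk both have cost at least $cu\sqrt k$.*

The proof is in the Appendix.

If there are $m$ variable sites, then $D\le m$, $u\ge N-3-m$ and $k\ge N/(m+1)$. The case $m=O(\log N)$ is the typical order for a coalescent sample at a fixed mutation rate (Watterson, 1975). The costs compare as follows.

| Target of the form (2.1) | Any reversible NNI sampler | Contour HMC | Exact PPHMC, NNI walk |
|---|---|---|---|
| The prior | $\Omega(N)$ | $O(N\log^{9/2}N)$ | $\Omega(N^{3/2})$ |
| $O(\log N)$ variable sites | $\Omega(N)$ | $O(N\log^{11/2}N)$ | $\Omega(N^{3/2}/\sqrt{\log N})$ |
| Any data with $u\ge1$ | $\Omega(u)$ | $O(u\log^{9/2}k)$, blockwise | $\Omega(u\sqrt k)$ |

## 5. Conclusion

A planar drawing turns exponentially many orthants of tree space into one convex cone, on which infinite-sites posteriors are log-concave. For these posteriors, blockwise Hamiltonian dynamics relaxes after a polylogarithmic number of NNIs per unresolved edge, which is optimal up to that factor. The unadapted algorithm does the same when the number of variable sites is polylogarithmic.

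We have not bounded the number of leapfrog steps or the time to converge from a worst-case start. The quantities $\gamma$ and $\Lambda$ remain to be estimated for the other potentials of Lemma 2.2, and we prove no rate for data with recurrent mutations. Finally, Contour HMC changes both the kinetic energy and the rule at facets. Proposition 4.2 leaves open how much of the gain a random walk could recover by choosing edges non-uniformly.

## Appendix

### A.1. Properties of the contour coordinates

*Proof of Lemma 2.1.* Given $x\in\mathcal C$, the lowest internal vertex must have height $\min_{1\le i<K}g_i$, and it must separate the leaves at the indices attaining this minimum. Repeating this within each part determines a unique tree with contour $x$.

An interval $[i,j]$ with $i<j$ is a clade of this tree exactly when $\min_{i\le l<j}g_l>\max(g_{i-1},g_j)$. These two numbers are then the heights of the ends of its edge. Leaf $i$ has pendant length $h_i-\max(g_{i-1},g_i)=\min(a_i,b_i)$. This proves the formula for $\Phi_\sigma$, its continuity, and bijectivity.

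On a fixed drawn binary topology, the map from edge lengths to vertex heights is unitriangular when ancestors are listed first. The heights are a permutation of the coordinates $(h,g)$. The linear isomorphism $(h,g)\mapsto x$ does not depend on the topology or order, so neither does the absolute Jacobian.

Finally, write $\operatorname{first}(e)$ and $\operatorname{last}(e)$ for the extreme positions of a clade. Then

$$a_i=\sum_{\operatorname{first}(e)=i}q_e,\qquad b_i=\sum_{\operatorname{last}(e)=i}q_e,\tag{A.1}$$

which gives $\ell=\sum a_i$. ∎

*Proof of Lemma 2.2.* An order has positive probability exactly when each observed clade $s$ occupies an interval $I(s)$. Take

$$W=\sum_ia_i-\sum_{s:\,m_s>0}m_s\log F_{I(s)}$$

on $O=\{F_{I(s)}>0\text{ for all observed }s\}$, and $W=\infty$ elsewhere. Each $F_I$ is a minimum of finitely many linear forms, so $W$ has the required properties.

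Root-to-leaf distances are the linear forms $h_i$. The distance between positions $i<j$ is $h_i+h_j-2\min_{i\le l<j}g_l$, which is convex and piecewise linear. The same holds for $\ell_A$, which is half the sum of the distances between cyclically consecutive members of $A$. The added terms are bounded below on $\mathcal C$, so integrability is preserved. ∎

*Proof of Lemma 2.3.* We use the standard construction of billiard flows (Cornfeld et al., 1982, Chapter 6). Convexity and integrability imply that sublevel sets of $W$ in $\overline{\mathcal C}$ are compact subsets of $O$. Restrict attention to energies $W+|p|^2/2$ below a fixed bound.

Within a cell the flow is smooth and preserves volume and energy. Hits that are tangential, or lie on two hyperplanes, form a set of codimension two in phase space. The initial conditions whose first hit is of this kind therefore form a null set.

Near a transversal hit with unit normal $\mathbf n$, phase volume equals $|p\cdot\mathbf n|\,dS\,dp\,dt$. Crossing and reflection both preserve the flux measure $|p\cdot\mathbf n|\,dS\,dp$ and the energy. Thus the map from one hit to the next is injective and preserves a finite measure, and almost no orbit ever has an exceptional hit. By Poincaré recurrence, almost every infinite orbit has infinitely many flights longer than some positive number. Hence hits do not accumulate.

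Invariance and reversibility hold for each flight and each hit, and so for the flow. Integrating the stationary density against the flux measure gives (2.3), since the negative part of $p\cdot\nabla q_e$ has mean $|\nabla q_e|/\sqrt{2\pi}$. ∎

### A.2. Relaxation in one cone

We use two known facts about a log-concave probability measure $\mu\propto e^{-W}$ on $\mathbb R^n$, $n\ge2$.

- The best constant in $\operatorname{Var}_\mu f\le C_P\int|\nabla f|^2d\mu$ satisfies $C_P\le C\|\operatorname{Cov}\mu\|_{\mathrm{op}}\log n$ (Klartag, 2023).
- If $W$ is smooth and finite and $L=\Delta-\nabla W\cdot\nabla$, then $\{L\zeta:\zeta\in C_c^\infty\}$ is dense in the mean-zero subspace of $L^2(\mu)$ (Cordero-Erausquin et al., 2004).

*Proof of Lemma 3.1.* The flow acts on $L^2$ of phase space as a unitary group $e^{itB}$. Averaging over the exponential duration shows that, for a real function $f$ of position,

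$$\mathcal E_\sigma(f)=\big\langle f,\ B^2(T^{-2}+B^2)^{-1}f\big\rangle.\tag{A.2}$$

Applied to centered $f$, this gives the first inequality.

**Smooth potentials.** For the second inequality, suppose first that $W$ is smooth and convex on all of $V$, with no walls. Formula (A.2) holds for this flow too. For $\zeta\in C_c^\infty$, let $\varphi=p\cdot\nabla\zeta$. Its derivative along the flow is

$$\psi=iB\varphi=p^{\mathsf T}(\nabla^2\zeta)p-\nabla W\cdot\nabla\zeta.$$

Given $x$, this has mean $L\zeta$ and variance $2|\nabla^2\zeta|_{\mathrm{HS}}^2$. Integration by parts gives

$$\|L\zeta\|^2=\|\nabla^2\zeta\|^2+\int\nabla^2W(\nabla\zeta,\nabla\zeta)\,d\mu.$$

By convexity, $\|\psi\|^2\le3\|L\zeta\|^2$. Also $\|\nabla\zeta\|^2=-\langle\zeta,L\zeta\rangle\le\sqrt{C_P}\,\|\nabla\zeta\|\,\|L\zeta\|$, so $\|\varphi\|^2\le C_P\|L\zeta\|^2$. By (A.2) and Cauchy–Schwarz,

$$\langle f,L\zeta\rangle^2=|\langle f,B\varphi\rangle|^2\le\mathcal E_\sigma(f)\big(T^{-2}\|\varphi\|^2+\|\psi\|^2\big)\le\mathcal E_\sigma(f)\Big(3+\frac{C_P}{T^2}\Big)\|L\zeta\|^2.$$

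The two quoted facts now give

$$\operatorname{Var}_\mu f\le\big(3+CT^{-2}\|\operatorname{Cov}\mu\|_{\mathrm{op}}\log N\big)\,\mathcal E_\sigma(f).\tag{A.3}$$

**Approximation.** Now let $W$ be as in Assumption 2.1. Let $l_r$ be the linear forms of unit norm that define $\mathcal C$. Fix a smooth convex $\chi$ that vanishes on $(-\infty,0]$ and is positive elsewhere. For large $j$ consider

$$\inf_{x'}\{W(x')+j|x-x'|\}+j\sum_r\chi(-l_r(x)).$$

These finite convex functions increase to $W$ on $\overline{\mathcal C}$ and to $\infty$ outside it. The limit has compact sublevel sets. By compactness of a large sphere and convexity, one of the functions already grows at least linearly.

Obtain $W_j$ by mollifying the first term with an even kernel of radius $j^{-2}$. This raises it by between $0$ and $1/j$. By dominated convergence, $\mu_j\propto e^{-W_j}$ tends to $\pi_\sigma$ in total variation, and the covariances converge.

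The positions along the trajectories also converge, for each initial condition that is regular in the sense of Lemma 2.3. On compact subsets of $O$ the infimum eventually equals $W$. So the forces converge locally uniformly within cells, and they stay bounded near each transversal crossing.

At a wall, let $y$ be the depth of penetration and $\nu>0$ the limiting entry speed. Then $\ddot y=-j\chi'(y)+O(1)$. Energy conservation gives $j\chi(y)=O(1)$, so $y=o(1)$. Hence $\dot y^2/2+j\chi(y)=\nu^2/2+o(1)$ on the way in and on the way out. While $|\dot y|\le\nu/2$, convexity gives $j\chi'(y)\ge j\chi(y)/y\to\infty$. The particle therefore turns once and leaves after time $o(1)$. Up to $o(1)$, its normal momentum is reversed and its tangential momentum is unchanged. Induction over the finitely many events proves convergence.

Thus (A.3) for $W_j$ passes to the limit for bounded continuous $f$. It extends to $L^2(\pi_\sigma)$ by density. ∎

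### A.3. The chain on leaf orders

The number $1-\gamma$ is the squared norm of conditional expectation from centered functions of the tree to functions of $\sigma$. An operator and its adjoint have the same norm. So $\gamma$ is also the gap of the chain that draws a tree given $\sigma$ and then a new order given the tree.

Under (2.1), an order is equivalent to a cyclic order $\sigma_v$ of the branches at each internal vertex of $\tau_0$. The pairs $(\tau_v,\sigma_v)$ are independent. The chain on orders is therefore a tensor product of positive semidefinite chains, and a factor with $k_v=3$ has gap one. It suffices to bound the gap of one factor, whose degree we denote by $k\ge4$ in this subsection.

Place positions $1,\dots,k$ clockwise on a circle. An *arrangement* is a bijection $\omega$ from positions to leaves. A binary tree is compatible with $\omega$ if it can be drawn in the disc with its leaves so placed. Each arrangement has $\mathrm{Cat}_{k-2}$ compatible trees, and each tree has $k2^{k-2}$ compatible arrangements.

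Let $R$ be the kernel that draws a uniform compatible tree and then a uniform compatible arrangement. It is symmetric and positive semidefinite. The chain on cyclic orders is its quotient by rotations, so it is enough to prove $\operatorname{gap}(R)\ge c/\log^2k$.

Mark two leaves and put $M=k-2$. Let $Y\in\{0,\dots,M\}$ count the leaves strictly between them, clockwise from the first. By rotation invariance, $Y$ is a Markov chain under $R$, with uniform stationary law. Reversibility and mirror symmetry show that its kernel satisfies

$$Q(y,y')=Q(y',y)=Q(y,M-y').\tag{A.4}$$

**Lemma A.1.** *For $0\le y\le z\le M/2$,*

$$Q(y,z)\ge c\,\frac{(1+y)^{1/2}}{(1+z)^{3/2}},\qquad Q\big(y,[z,M-z]\big)\le C\Big(\frac{1+y}{1+z}\Big)^{1/2}.$$

*Proof.* In a uniform tree, let $J$ be the number of internal vertices on the path between the marked leaves. One subtree hangs from each. The number of plane shapes with subtree sizes $z_1,\dots,z_J$ is $\prod_i2\,\mathrm{Cat}_{z_i-1}$. So these sizes, which sum to $M$, have probability $r_M^{-1}\prod_iw(z_i)$, where

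$$w(z)=2\cdot4^{-z}\mathrm{Cat}_{z-1},\qquad\sum_{z\ge1}w(z)s^z=1-\sqrt{1-s},\qquad r_M=[s^M](1-s)^{-1/2}\asymp M^{-1/2}.$$

Lagrange inversion gives $w^{*j}(x)=\frac j{2x-j}\binom{2x-j}x2^{-(2x-j)}$ for $1\le j\le x$. By Stirling's formula, for $x\ge1$,

$$w^{*j}(x)\le Cjx^{-3/2},\qquad w^{*j}(x)\ge cjx^{-3/2}\ \text{ if }j\le j_0:=\min(x,\lfloor4\sqrt x\rfloor).\tag{A.5}$$

Let $p_t$ be the mixture of $w^{*j}$ over $j\sim\mathrm{Poisson}(t)$. Its generating function is $e^{-t\sqrt{1-s}}$. We claim that

$$p_t(x)\le Ctx^{-3/2}\quad(x\ge1),\qquad p_t(x)\ge ct(1+x)^{-3/2}\quad(x\ge0,\ t\le\sqrt{1+x}).\tag{A.6}$$

The upper bound is immediate from (A.5). For the lower bound with $x\ge1$, use $\mathbb E[j;\,j\le j_0]=t\,\mathbb P(j<j_0)$. This probability is at least $1/2$ for $x\ge16$ by Markov's inequality, and at least $e^{-4}$ for $x<16$. For $x=0$, use $p_t(0)=e^{-t}$.

Two independent drawings of the tree put each hanging subtree on two independent fair sides of the path. This divides the $M$ leaves into four classes. The probability of class sizes $x_1,\dots,x_4$ is $r_M^{-1}$ times the coefficient of $\prod_is_i^{x_i}$ in

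$$\frac1{1-\frac14\sum_i(1-\sqrt{1-s_i})}=4\int_0^\infty\prod_{i=1}^4e^{-t\sqrt{1-s_i}}\,dt.$$

Since $Y$ is uniform,

$$Q(y,y')=\frac{4(M+1)}{r_M}\sum_{x=0}^y\int_0^\infty p_t(x)\,p_t(y-x)\,p_t(y'-x)\,p_t(M-y-y'+x)\,dt,\tag{A.7}$$

where $p_t$ vanishes at negative arguments. The prefactor has order $M^{3/2}$.

For the first claim take $y'=z$, and keep those $x$ with $x,\,y-x\ge\lfloor y/3\rfloor$. There are at least $(1+y)/3$ of them, and all four arguments are then at least $\lfloor y/3\rfloor$. For $t\le\sqrt{(1+y)/3}$, (A.6) bounds the integrand below by

$$ct^4(1+y)^{-3}(1+z)^{-3/2}M^{-3/2}.$$

Integrating and summing proves the first claim.

The second claim is trivial unless $z\ge1$ and $y\le z/2$. In that case, for $y'\in[z,M-z]$, the last two arguments in (A.7) are at least $z/2$ and have sum $M-y\ge M/2$. By (A.6), the sum over $y'$ of the last two factors is at most $Ct^2z^{-1/2}M^{-3/2}$. The first two factors sum over $x$ to $p_{2t}(y)$. Finally,

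$$\int_0^\infty t^2p_{2t}(y)\,dt=\tfrac14[s^y](1-s)^{-3/2}\le C\sqrt{1+y}.\qquad∎$$

**Lemma A.2.** *There is an integer $t_0\le C\log k$ such that $\sum_{t=0}^{t_0-1}Q^t(z,0)\ge c/(1+z)$ for all $0\le z\le M/2$.*

*Proof.* By symmetry we may bound $Q^t(0,z)$ instead. The case $z=0$ is trivial, and the case $M<8$ follows from Lemma A.1.

Suppose that $1\le z\le M/8$, and let $H$ be the hitting time of $[z,M-z]$ from $0$. We first show that $H\le C\log k$ with probability at least $1/2$.

Let $\phi$ be a leading eigenfunction of $Q$ killed on $[z,M-z]$, extended by zero. By (A.4), $\phi(y)=\phi(M-y)$. Let $I_r=\{y:2^r\le y+1<2^{r+1}\}$, and let $\alpha_r$ be the $\ell^2$ norm of $\phi$ on $I_r\cap[0,z)$. Then $\|\phi\|^2=2\sum_r\alpha_r^2$, and $\alpha_r=0$ when $2^r>z$.

When $2^r\le z$, we have $I_{r+1}\subset[0,M/2]$, and Lemma A.1 gives $Q\ge c2^{-r}$ on $I_r\times I_{r+1}$. Applying the triangle inequality on each of these rectangles, and then to the sequence $(\alpha_r)$, gives

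$$\langle\phi,(I-Q)\phi\rangle\ge c\sum_{r:\,2^r\le z}2^{-r}\!\!\sum_{I_r\times I_{r+1}}\!\!\big(\phi(y)-\phi(y')\big)^2\ge c\sum_r(\sqrt2\,\alpha_r-\alpha_{r+1})^2\ge c(\sqrt2-1)^2\sum_r\alpha_r^2.$$

The killed kernel is symmetric with nonnegative entries, so its norm is at most $1-c$. Hence $\mathbb P(H>t)\le\sqrt{M+1}\,(1-c)^t$. This is at most $1/2$ at some time $t_1\le C\log k$ that does not depend on $z$.

By Lemma A.1 and (A.4), every $y\notin[z,M-z]$ satisfies

$$Q(y,z)\ge\frac c{1+z}\,Q\big(y,[z,M-z]\big).$$

Conditioning on the state just before $H$ gives

$$\sum_{t\le t_1}Q^t(0,z)\ge\mathbb P(H\le t_1,\ Y_H=z)\ge\frac c{1+z}.$$

If $z>M/8$, apply the hitting-time bound with $z_0=\lfloor M/8\rfloor$. From every point of $[z_0,M-z_0]$, the next step lands at $z$ with probability at least $c/M$, by Lemma A.1 and (A.4). So $t_0=t_1+2$ works in all cases. ∎

*Proof of Lemma 3.2.* Norms are taken with respect to the uniform law on arrangements. For a permutation $\xi$ of positions, define the isometry $S_\xi f(\omega)=f(\omega\xi)$. Write $S_{ij}$ when $\xi$ is the transposition $(i\,j)$, with $S_{jj}=I$. For a matching $\mathfrak m$ of positions, let

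$$\Pi_{\mathfrak m}=\prod_{\{i,j\}\in\mathfrak m}\frac{I+S_{ij}}2.$$

**Step 1: cherries give projections.** After $t$ steps of $R$, the arrangement is $\omega\xi_1\cdots\xi_t$. Here the $\xi_i$ are independent, and each is a uniform arrangement compatible with a uniform tree drawn on the positions. The cherries of a tree are disjoint because $k\ge4$, and exchanging the two leaves of a cherry does not change the tree. So we may insert, just before $\xi_t$, an independent fair transposition of each cherry of the $t$th tree.

Conjugate these transpositions to the front of the product. They become fair transpositions of the matching $\mathfrak m_t$ that pairs two initial positions when their leaves form a cherry in the $t$th tree. Thus $R^t=\mathbb E[\Pi_{\mathfrak m_t}S_{\xi_1\cdots\xi_t}]$. Taking adjoints and using Jensen's inequality,

$$\|R^tf\|^2\le\mathbb E\|\Pi_{\mathfrak m_t}f\|^2.\tag{A.8}$$

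Two adjacent leaves form a cherry in the next tree with probability $\mathrm{Cat}_{k-3}/\mathrm{Cat}_{k-2}\ge1/4$. The shorter arc between positions $i<j$ contains $z\le j-1$ leaves. Lemma A.2 therefore gives

$$\sum_{t=1}^{t_0}\mathbb P\big(\{i,j\}\in\mathfrak m_t\big)\ge\frac cj.\tag{A.9}$$

**Step 2: the effect of a matching.** This step follows the entropy argument of Morris (2009). Let $E_j$ average over all permutations of the positions $1,\dots,j$. Apply the factors of $\Pi_{\mathfrak m}$ in increasing order of their larger position.

At the pair $i<j$, let $\Pi'$ be the product of the earlier factors. The squared norm drops by $\frac14\|(I-S_{ij})\Pi'f\|^2$. The operator $\Pi'$ commutes with $S_{ij}$. It involves only positions below $j$, so $E_{j-1}\Pi'=E_{j-1}$. Since $E_{j-1}$ is a contraction,

$$\|f\|^2-\|\Pi_{\mathfrak m}f\|^2\ge\frac14\sum_{\{i<j\}\in\mathfrak m}\|E_{j-1}(I-S_{ij})f\|^2.\tag{A.10}$$

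**Step 3: summation.** Decomposing into cosets gives $E_j=\frac1j\sum_{i\le j}E_{j-1}S_{ij}$. By Jensen's inequality and orthogonality of the differences $E_{j-1}-E_j$,

$$\sum_{j=2}^k\frac1j\sum_{i<j}\|E_{j-1}(I-S_{ij})f\|^2\ge\sum_{j=2}^k\|E_{j-1}f-E_jf\|^2=\operatorname{Var}f.$$

Together with (A.8)–(A.10), this yields

$$\sum_{t=1}^{t_0}\big(\|f\|^2-\|R^tf\|^2\big)\ge c\operatorname{Var}f.$$

Take $f$ to be a centered eigenfunction with eigenvalue $1-\operatorname{gap}(R)$. The left side is at most $2t_0^2\operatorname{gap}(R)\|f\|^2$. Hence $\operatorname{gap}(R)\ge c/\log^2k$. ∎

### A.4. Covariance of the contour

*Proof of Lemma 3.3.* **No mutations.** Let $\mu$ have density proportional to $e^{-\sum a_i}$ on the larger cone $\{x\in V:a,b>0\}$. It is invariant under cyclic shifts of the pairs $(a_i,b_i)$. Almost surely exactly one shift lies in $\mathcal C$, namely the one starting at the minimum of $g$. So $\pi_\sigma=\mu(\cdot\mid\mathcal C)$ and $\mu(\mathcal C)=1/K$.

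Under $\mu$ we have $a=\ell\alpha$, where $\ell\sim\mathrm{Gamma}(2K-1,1)$ and $\alpha$ is an independent uniform point of the simplex. For $\eta\in\mathbb R^K$,

$$\operatorname{Var}_\mu(\eta\cdot a)\le\mathbb E\ell^2\,\frac{|\eta|^2}{K(K+1)}+\operatorname{Var}(\ell)\,\frac{|\eta|^2}K\le6|\eta|^2.$$

The same bound holds for $b$.

A linear functional $X$ of a log-concave vector satisfies $\|X-\mathbb EX\|_{2r}\le Cr\|X-\mathbb EX\|_2$ for $r\ge1$ (Borell, 1974). Take $X=\eta\cdot a+\eta'\cdot b$ and $r=\log N$. Hölder's inequality gives

$$\operatorname{Var}_\mu(X\mid\mathcal C)\le K^{1/r}\|X-\mathbb E_\mu X\|_{2r}^2\le C\log^2N\,\big(|\eta|^2+|\eta'|^2\big).\tag{A.11}$$

**General data.** By (A.1),

$$X=\sum_eq_e\big(\eta_{\operatorname{first}(e)}+\eta'_{\operatorname{last}(e)}\big).$$

Condition on $\sigma$. Each edge $e$ of $\tau_0$ now has fixed first and last positions. Put $\beta_e=\eta_{\operatorname{first}(e)}^2+(\eta'_{\operatorname{last}(e)})^2$. The contributions to $X$ of the individual edges of $\tau_0$, and of the unresolved edges at the individual vertices $v$, are independent.

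An edge of $\tau_0$ contributes variance at most $2(m_e+1)\beta_e$. The contribution of $v$ is a functional of the same form for the mutation-free tree rooted at the parent branch of $v$, with its pendant terms omitted. Those terms are independent of the rest, so omitting them lowers the variance. By (A.11), the variance at $v$ is at most $C\log^2N\sum\beta_e$, with the sum taken over the child edges of $v$. Hence

$$\operatorname{Var}(X\mid\sigma)\le C\log^2N\sum_{e\in\tau_0}(m_e+1)\beta_e.$$

Edges with a given first or last position lie on one path from leaf $0$. Every internal edge of $\tau_0$ carries a mutation, so $\sum(m_e+1)\le2D+2$ along such a path. The last sum is therefore at most $(2D+2)(|\eta|^2+|\eta'|^2)$. ∎

### A.5. The number of topology changes

*Proof of Lemma 3.4.* The potential prevents observed edges from vanishing, and reflection at a wall does not change the topology. So only unresolved edges cause NNIs.

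On a drawn topology, an internal edge has length $q_e=g_j-g_i$. Here $|j-i|$ is the number of leaves in one of its two child clades, so $|\nabla q_e|\le\sqrt{2|e|}$, where $|e|$ is the size of the clade. Given the drawn topology, an unresolved length is $\mathrm{Exp}(1)$ and has density one at zero. By (2.3), the rate of NNIs is at most

$$\mathbb E\sum_{e\text{ unresolved}}\sqrt{|e|}.$$

Let the vertex $v$ of $\tau_0$ have $\kappa=k_v-1$ children and $n_v$ descendant leaves. For $2\le j<\kappa$, the expected number of clades of $\tau_v$ consisting of $j$ children is

$$(\kappa-j+1)\frac{\mathrm{Cat}_{j-1}\mathrm{Cat}_{\kappa-j}}{\mathrm{Cat}_{\kappa-1}}\le\frac{C\kappa^{3/2}}{j^{3/2}(\kappa-j+1)^{1/2}}.$$

All sets of $j$ children are equally likely to be clades, and they contain $jn_v/\kappa$ leaves on average. By concavity of the square root, the contribution of $v$ is at most

$$C\kappa\sqrt{n_v}\sum_{j=2}^{\kappa-1}\frac1{j\sqrt{\kappa-j+1}}\le C\sqrt{(k_v-1)n_v}\,\log N.$$

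We have $\sum_v(k_v-1)\le2N$. Each leaf has at most $D+1$ internal ancestors in $\tau_0$, so $\sum_vn_v\le(D+1)N$. Cauchy–Schwarz completes the proof. ∎

### A.6. The lower bound for probabilistic paths

*Proof of Proposition 4.2.* Fix two branches at a vertex $v$ of degree $k\ge4$. Let $J$ be the number of internal vertices on the path between them in $\tau_v$, and let $M=k-2$. The proof of Lemma A.1 gives

$$\mathbb P(J=j)=\frac{w^{*j}(M)}{r_M}\le\frac{Cj}M,\qquad\mathbb EJ=\frac1{r_M}[s^M]\frac{1-\sqrt{1-s}}{1-s}\le C\sqrt M.$$

At least half the mass lies on $j\le2\mathbb EJ$, where each value has probability at most $C/\sqrt M$. So $\operatorname{Var}J\ge ck$ for large $k$. The same holds for bounded $k$, because $J$ is not constant. An NNI changes $J$ by at most one, and at most $2J$ edges admit an NNI that changes it.

The NNI walk performs an NNI on each unresolved edge with the same probability $\rho$ per step. Thus it makes $\rho u$ NNIs on average, and $\mathcal E(J)\le\rho\,\mathbb EJ$. Its cost is at least $u\operatorname{Var}J/\mathbb EJ\ge cu\sqrt k$.

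For exact PPHMC with mean duration $T$, each unresolved edge hits zero at stationary rate $1/\sqrt{2\pi}$ in every topology. Two thirds of these hits change the topology, so an iteration makes $2uT/(3\sqrt{2\pi})$ NNIs on average.

We use a forward–backward martingale decomposition, in the manner of Lyons and Zheng (1988). At a hit, let $J^-$ and $J^+$ be the values before and after, and let $\bar J$ be the average over the three incident topologies. The change over a trajectory is

$$\sum_{\text{hits}}(J^+-\bar J)-\sum_{\text{hits}}(J^--\bar J).$$

The terms of the first sum are martingale differences, because the new topology is uniform. Their conditional variances are at most $1/4$ and vanish except on at most $2J$ edges. The first sum therefore has second moment at most $T\,\mathbb EJ/(2\sqrt{2\pi})$.

The three incoming fluxes at a facet are equal. So the time-reversed stationary process, with momenta negated, is again PPHMC, and the same bound holds for the second sum. Consequently $\mathcal E(J)\le T\,\mathbb EJ/\sqrt{2\pi}$, and

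$$\operatorname{cost}\ge\frac{2u}3\cdot\frac{\operatorname{Var}J}{\mathbb EJ}\ge cu\sqrt k.\qquad∎$$
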